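\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A short proof of effective reduction for nonlocal Zakai-type equations on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear stochastic partial differential equations on the line with rapidly oscillating periodic coefficients, a large centered drift, and multiplicative noise driven by one Brownian motion. The operator is either a uniformly elliptic diffusion with an even, integrable jump kernel of finite variance, or a nondegenerate stable-type generator of order $\alpha\in(1,2)$. Lin, Duan and Yang studied the limit law of the solutions through tightness and a martingale problem. Under their assumptions we give a shorter argument, which yields convergence in mean square and needs no spatial weight. One test function for each frequency reduces the problem to a scalar linear stochastic differential equation with a small error. In the stable case the effective drift that they state is not correct in general, and we prove the theorem with the correct drift. The same argument applies to the associated Zakai equations.
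\end{abstract}

\section{Introduction}\label{s1}

In data assimilation one estimates a hidden signal from noisy observations. The unnormalized conditional density of the signal solves the Zakai equation. When the signal moves in a finely oscillating medium, one would like to replace this equation by an effective one with constant coefficients. For diffusion signals, such reductions were obtained by Ichihara \cite{Ich04,Ich05} and, for slow--fast systems, by Imkeller \emph{et al.} \cite{INPY}. For signals with jumps, the Zakai equation is nonlocal.

Much is known about nonlocal problems without the noise term. Piatnitski and Zhizhina \cite{PZ} showed that convolution-type operators have a local limit. Piatnitski \emph{et al.} \cite{PSSZ} obtained operator-norm rates for non-symmetric kernels with three moments by Floquet--Bloch theory. Huang \emph{et al.} \cite{HDS} treated stable-type generators with a large drift by probabilistic methods. For symmetric stable-type kernels without drift, Kim \emph{et al.} \cite{KNW} obtained rates without using correctors.

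The nonlocal equations with noise were studied by Lin, Duan and Yang \cite{LDY}. They state two main theorems, one for an integrable jump kernel and one for the $\alpha$-stable kernel. Their argument obtains tightness from fourth moment and equicontinuity estimates, applies the theorems of Prokhorov and Skorokhod, and identifies the limit through a martingale problem. For the integrable kernel, the identification needs two further correctors for the adjoint operator, estimates of Taylor remainders, and a separate computation of the effective coefficient.

The proof given here uses none of these steps. For each frequency, we invert one operator on the torus to get a test function that the adjoint generator maps \emph{exactly} to a multiple of a plane wave. Tested against it, the equation becomes a scalar linear equation, with an error controlled by the basic energy estimate. Gronwall's inequality then compares the heterogeneous and effective solutions on the original probability space. Under the assumptions of \cite{LDY} (one dimension, periodicity, regularity, ellipticity and centering; see Section~\ref{ss22}), this proves \cite[Theorem 1]{LDY} in a stronger form. It also proves \cite[Theorem 2]{LDY} after a necessary correction of the effective drift; Remark~\ref{r:drift} gives a counterexample to the uncorrected statement.

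Most of the ingredients are classical. The invariant density as a weight, and the harmonic coordinate $\eta+\chi(\eta)$, are found in \cite{BLP}. Homogenization frequency by frequency is the Bloch wave method of Conca and Vanninathan \cite{CV}. Sivaji Ganesh and Vanninathan \cite{GV} extended it to non-self-adjoint elliptic operators by separating one dominant mode from the rest, and Cooper and Waurick \cite{CW} used frequency-dependent cell problems. These two works are the closest to ours in method. Our rank-one modification of the cell operator is a form of the Schur complement, or Grushin, reduction \cite{SZ}. Zhang and Duan \cite{ZD} combined Bloch waves with two-scale convergence for a local stochastic equation. What we add is the use of these tools to compare the two stochastic equations directly.

Section~\ref{s2} contains the equations, assumptions and theorems. Section~\ref{s3} shows the idea in an easy case. Theorems~\ref{t1} and~\ref{t2} are proved in Sections~\ref{s4} and~\ref{s5}, and Section~\ref{s6} treats the Zakai equations. The appendices prove the standard facts that make the statements meaningful. No result of \cite{LDY} is used.

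\section{Statements of Main Results}\label{s2}

Functions on $\T=\R/\Z$ are viewed as periodic functions on $\R$. For such a function $h$ we write $\av{h}=\int_\T h$ and $h^\e(x)=h(x/\e)$. All coefficients and initial data are real and deterministic, and $W$ is a real Brownian motion on $[0,T]$.

\subsection{Problem Statement}

The \textbf{heterogeneous system with integrable jump kernel} is
\begin{equation}\label{e:het1}
du^\e=T^\e u^\e\,dt+\sigma^\e u^\e\,dW,\qquad u^\e(0)=u_0\in L^2(\R),
\end{equation}
where
\[
T^\e w(x)=a^\e w''(x)+\frac1\e\, b^\e w'(x)+\frac{1}{\e^2}\,\lambda^\e\int_\R c(z)\big(w(x+\e z)-w(x)\big)\,dz .
\]
Let $\tilde T$ be this operator at $\e=1$, and let $\tilde T^*$ be its formal adjoint. The invariant density $m$ and the corrector $\chi$ are the periodic solutions of
\begin{equation}\label{e:cell1}
\tilde T^*m=0,\quad \av{m}=1;\qquad\qquad \tilde T\chi=-b,\quad \av{m\chi}=0 .
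\end{equation}
Put $\bar h=\av{mh}$; a bar never denotes complex conjugation. The \textbf{effective system} is
\begin{equation}\label{e:eff1}
du=Qu''\,dt+\bar\sigma u\,dW,\qquad u(0)=u_0,
\end{equation}
where, as in \cite{LDY},
\begin{equation}\label{e:Q}
Q=\av{mq},\qquad q(\eta)=a(1+\chi')^2+\frac{\lambda}{2}\int_\R c(z)\big(z+\chi(\eta+z)-\chi(\eta)\big)^2dz .
\end{equation}

Next let $\alpha\in(1,2)$ and
\[
\Lambda w(x)=\mathrm{p.v.}\int_\R\frac{w(x+z)-w(x)}{|z|^{1+\alpha}}\,dz .
\]
This operator is written $-(-\Delta)^{\alpha/2}$ in \cite{LDY}. Its symbol is $-c_\alpha|k|^\alpha$, where $c_\alpha=\int_\R(1-\cos z)|z|^{-1-\alpha}dz$. The \textbf{heterogeneous system with non-integrable jump kernel} is
\begin{equation}\label{e:het2}
dv^\e=(L^\e+g^\e\partial+f^\e)v^\e\,dt+\sigma^\e v^\e\,dW,\qquad v^\e(0)=v_0\in L^2(\R),
\end{equation}
where $L^\e=(\delta^\alpha)^\e\Lambda+\e^{1-\alpha}p^\e\partial$. For this system we put $\tilde L=\delta^\alpha\Lambda+p\,\partial$, and the letters $m,\chi$ denote the periodic solutions of
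\begin{equation}\label{e:cell2}
\tilde L^*m=0,\quad \av{m}=1;\qquad\qquad \tilde L\chi=-p,\quad \av{m\chi}=0 .
\end{equation}
Again $\bar h=\av{mh}$. The \textbf{effective system} is
\begin{equation}\label{e:eff2}
dv=\big(\,\overline{\delta^\alpha}\,\Lambda+\beta\,\partial+\bar f\,\big)v\,dt+\bar\sigma v\,dW,\qquad v(0)=v_0,\qquad \beta=\av{mg(1+\chi')}.
\end{equation}

\subsection{Function Spaces and Assumptions}\label{ss22}

We write $(\cdot,\cdot)$ for the inner product of $L^2(\R)$, $\hat w$ for the unitary Fourier transform, and $D=-i\partial$. The norm of $H^s=H^s(\R)$ is given by $\|w\|_s^2=\int(1+k^2)^s|\hat w(k)|^2dk$.

The path spaces of \cite{LDY} are weighted. Let $\kappa\ge0$, and let $\vartheta$ be smooth and positive with $\vartheta(x)=|x|$ for $|x|\ge1$. Give $H^s_{-\kappa}$ the norm $\|e^{-\kappa\vartheta}w\|_s$, and set
\[
K=C([0,T];H^{-1}_{-\kappa})\cap L^2(0,T;H^0_{-\kappa}),\qquad
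K_1=C([0,T];H^{-\alpha/2}_{-\kappa})\cap L^2(0,T;H^0_{-\kappa}).
\]
On each intersection, $\mathcal T_1$ is the topology of the first space and $\mathcal T_2$ is that of the second.

For \eqref{e:het1} the assumptions are:
\begin{itemize}
\item[(i)] $a,b,\sigma\in C^3(\T)$;
\item[(ii)] $a>0$ on $\T$;
\item[(iii)] $\lambda$ is periodic, measurable, and bounded between two positive constants;
\item[(iv)] $c\ge0$ is even, $0<a_1:=\int c<\infty$, and $\int z^2c(z)\,dz<\infty$;
\item[(v)] $\av{mb}=0$.
\end{itemize}
For \eqref{e:het2} they are:
\begin{itemize}
\item[(a)] $p,g,f,\delta,\sigma\in C^2(\T)$ and $\delta>0$;
\item[(b)] $\av{mp}=0$.
\end{itemize}

\subsection{Main Result}

\begin{theorem}[Integrable jump kernel]\label{t1}
Assume \textup{(i)--(v)}, and let $u^\e$ and $u$ solve \eqref{e:het1} and \eqref{e:eff1}. For every $s>0$,
\begin{equation}\label{e:main}
\E\sup_{t\le T}\|m^\e u^\e-u\|_{-s}^2+\E\int_0^T\|u^\e-u\|_0^2\,dt\longrightarrow0\qquad\text{as }\e\to0 .
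\end{equation}
In particular, for every $\kappa\ge0$, the law of $m^\e u^\e$ on $(K,\mathcal T_1)$ and the law of $u^\e$ on $(K,\mathcal T_2)$ converge weakly to the law of $u$.
\end{theorem}

\begin{theorem}[Non-integrable jump kernel]\label{t2}
Let $\alpha\in(1,2)$, assume \textup{(a)} and \textup{(b)}, and let $v^\e$ and $v$ solve \eqref{e:het2} and \eqref{e:eff2}. Then \eqref{e:main} holds with $v^\e,v$ in place of $u^\e,u$, for every $s>0$. In particular, for every $\kappa\ge0$, the law of $m^\e v^\e$ on $(K_1,\mathcal T_1)$ and the law of $v^\e$ on $(K_1,\mathcal T_2)$ converge weakly to the law of $v$.
\end{theorem}

\begin{remark}\label{r:drift}
In \cite[Theorem 2]{LDY} the effective drift is $\av{mg}$ instead of $\beta$. If $v_0\ne0$, the law of $v$ determines the drift, because
\[
\E\,\hat v(t,k)=\exp\big(t(-c_\alpha\overline{\delta^\alpha}|k|^\alpha+i\beta k+\bar f)\big)\,\hat v_0(k).
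\]
By Theorem~\ref{t2}, that statement therefore holds for $v_0\neq0$ exactly when $\av{mg\chi'}=0$, for instance when $g=0$ or $p=0$. This condition can fail. Take $\delta=1$ and $p(\eta)=\sin2\pi\eta$. Then $m$ is even by uniqueness, so (b) holds. As $\chi$ is not constant and $m>0$, some smooth $g$ has $\av{mg\chi'}\ne0$.
\end{remark}

To treat both systems at once, we write them as
\begin{equation}\label{e:gen}
du^\e=(G^\e+f^\e)u^\e\,dt+\sigma^\e u^\e\,dW,\qquad\qquad d\hat u=(\mu+\bar f)\hat u\,dt+\bar\sigma\hat u\,dW .
\end{equation}
For Theorem~\ref{t1} we set $\alpha=2$, $G^\e=T^\e$, $f=0$, $\mathcal L=\tilde T$ and $\mu(k)=-Qk^2$. For Theorem~\ref{t2} we set $G^\e=L^\e+g^\e\partial$, $\mathcal L=\tilde L$ and $\mu(k)=-c_\alpha\overline{\delta^\alpha}|k|^\alpha+i\beta k$. The next two lemmas hold under the assumptions of either theorem. They are proved in Appendices A and B.

\begin{lemma}[Cell problems]\label{l:cell}
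Problems \eqref{e:cell1} and \eqref{e:cell2} have unique solutions $m,\chi\in H^2(\T)\subset C^1(\T)$, and $m>0$ on $\T$. The map $\ell\mapsto\mathcal L^*\ell+\av{\ell}$ is an isomorphism from $H^\alpha(\T)$ onto $L^2(\T)$.
\end{lemma}

Since $m>0$ and $\av{1+\chi'}=1$, we have $Q>0$.

\begin{lemma}[Well-posedness]\label{l:wp}
For fixed $\e$, the heterogeneous equation has a unique mild solution in $L^2(\Omega;C([0,T];L^2(\R)))$, which depends linearly and continuously on the initial datum. If the datum lies in $H^\alpha$, the solution is strong and has continuous paths in $H^\alpha$. The same holds for the effective equation, and with $(G^\e)^*$ in place of $G^\e$.
\end{lemma}

\section{Ideas of Proof in a Simplified Setting}\label{s3}

This section is for orientation only. Take $a=\lambda=1$ and $b=0$ in \eqref{e:het1}, but keep an oscillating $\sigma=\sum_n\sigma_ne^{2\pi in\eta}$. Then $m=1$, $\chi=0$, and $T^\e$ is a Fourier multiplier whose symbol $\mu_\e(k)$ tends to $-Qk^2$. The equation reads
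\[
d\hat u^\e(k)=\mu_\e(k)\hat u^\e(k)\,dt+\bar\sigma\hat u^\e(k)\,dW+\sum_{n\ne0}\sigma_n\hat u^\e(k-2\pi n/\e)\,dW .
\]
For $|k|\le R$, the last sum involves only frequencies of order at least $1/\e$. It is small because $u^\e$ is bounded in $L^2(\Omega\times[0,T];H^1)$. Gronwall's inequality gives $\hat u^\e\to\hat u$ on $[-R,R]$, and the same bound controls the frequencies $|k|>R$.

In general a plane wave is not an eigenfunction of $(T^\e)^*$. We therefore test with $e^{-ikx}\ell(x/\e)$, where the periodic function $\ell$ is chosen so that
\[
(T^\e)^*\big[e^{-ikx}\ell(x/\e)\big]=\mu_\e(k)\,e^{-ikx}
\]
for some number $\mu_\e(k)$. This is a \emph{linear} problem for the pair $(\ell,\mu_\e(k))$, and it is a small perturbation of the problem defining $m$. We never expand $\ell$ in powers of $\e$: pairing the identity with one explicit function gives the limit of $\mu_\e(k)$.

\section{Proof of Theorem \ref{t1}}\label{s4}

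The proof has three steps: an energy estimate, the test functions, and the comparison. We keep the notation \eqref{e:gen} so that the steps can be reused. Constants $C$ do not depend on $\e$.

\subsection{Uniform Estimate}

\begin{lemma}\label{l:energy}
We have
\begin{equation}\label{e:energy}
\E\sup_{t\le T}\|u^\e\|_0^2+\E\int_0^T\|u^\e\|_{\alpha/2}^2\,dt\le C\|u^\e(0)\|_0^2,
\end{equation}
and the same estimate holds for $u$.
\end{lemma}

\begin{proof}
For real $w\in C_c^\infty(\R)$,
\[
T^\e(w^2)-2wT^\e w=2a^\e(w')^2+\frac{\lambda^\e}{\e^2}\int_\R c(z)\big(w(x+\e z)-w(x)\big)^2dz\ge2a^\e(w')^2 .
\]
Multiply by $m^\e$ and integrate. The integral of $m^\e T^\e(w^2)$ vanishes, as one sees by summing $w^2$ over its translates by $\e\Z$ and using $\tilde T^*m=0$. By density,
\begin{equation}\label{e:coer}
2(m^\e w,G^\e w)\le-C^{-1}\big\||D|^{\alpha/2}w\big\|_0^2\qquad\text{for real }w\in H^\alpha .
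\end{equation}
By Lemma~\ref{l:wp} and Fatou's lemma we may assume $u^\e(0)\in H^\alpha$. The process $N=(m^\e u^\e,u^\e)$ is comparable to $\|u^\e\|_0^2$, and It\^o's formula gives
\[
N(t)+C^{-1}\int_0^t\big\||D|^{\alpha/2}u^\e\big\|_0^2\,dr\le N(0)+C\int_0^tN\,dr+M(t),
\]
where $M(t)=2\int_0^t(m^\e u^\e,\sigma^\e u^\e)\,dW$. By the Burkholder--Davis--Gundy inequality,
\[
\E\sup_{[0,t]}|M|\le C\,\E\Big(\int_0^tN^2dr\Big)^{1/2}\le\frac12\,\E\sup_{[0,t]}N+C\int_0^t\E N\,dr .
\]
Gronwall's inequality now gives \eqref{e:energy}. For $u$, argue in the same way with weight $1$.
\end{proof}

\subsection{Test Functions}

For $w\in L^2(\R)$ and $|k|<\pi/\e$, collect the frequencies congruent to $k$ into one function on $\T$ (the Bloch transform):
\[
w_k(\eta)=\sum_{n\in\Z}\hat w(k+2\pi n/\e)\,e^{2\pi in\eta}.
\]
The terms with $n\neq0$ have frequency at least $\pi/\e$ in modulus. So, by Parseval's identity, for $s\ge0$,
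\begin{equation}\label{e:B1}
\av{w_k}=\hat w(k),\qquad \int\|w_k\|_{L^2(\T)}^2dk=\|w\|_0^2,\qquad \int\|w_k-\hat w(k)\|_{L^2(\T)}^2dk\le\e^{2s}\|w\|_s^2,
\end{equation}
with integrals over $|k|<\pi/\e$. For a Fourier multiplier $F$ and for $h\in L^\infty(\T)$,
\begin{equation}\label{e:B2}
(F(\e D)w)_k=F(D+\e k)w_k,\qquad\qquad (h^\e w)_k=h\,w_k .
\end{equation}
The first rule follows from the definition. The second is a shift of the index $n$ when $h$ is an exponential, and follows for general $h$ by taking Fej\'er means.

Let $j(\xi)=\int c(z)(\cos z\xi-1)\,dz$, which is a Lipschitz function. By \eqref{e:B2}, $(T^\e w)_k=\e^{-2}\tilde T_{\e k}w_k$ for $w\in H^2$, where
\[
\tilde T_\theta=e^{-i\theta\eta}\,\tilde T\,e^{i\theta\eta}=-a(D+\theta)^2+ib(D+\theta)+\lambda\,j(D+\theta).
\]

\begin{lemma}\label{l:ell}
For small $|\theta|$ there are $\ell_\theta\in H^2(\T)$ and $\gamma_\theta\in\mathbb C$, continuous in $\theta$, such that
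\begin{equation}\label{e:ell}
\av{\ell_\theta\,\tilde T_\theta\phi}=\gamma_\theta\av{\phi}\qquad\text{for all }\phi\in H^2(\T).
\end{equation}
As $\theta\to0$, we have $\ell_\theta\to m$ uniformly and $\gamma_\theta=-Q\theta^2+o(\theta^2)$.
\end{lemma}

\begin{proof}
The transpose of $\tilde T_\theta$ for the bilinear pairing $\av{\ell\phi}$ is
\[
\tilde T_\theta^{\,t}\ell=-(\theta-D)^2(a\ell)+i(\theta-D)(b\ell)+j(\theta-D)(\lambda\ell).
\]
As an operator from $H^2(\T)$ to $L^2(\T)$ it is norm continuous in $\theta$, and it equals $\tilde T^*$ at $\theta=0$. Isomorphisms form an open set. By Lemma~\ref{l:cell}, the equation
\[
\tilde T_\theta^{\,t}\ell_\theta+\av{\ell_\theta}=1
\]
therefore has a unique solution for small $|\theta|$. It is continuous in $\theta$ with values in $H^2(\T)\subset C(\T)$, and $\ell_0=m$. This gives \eqref{e:ell} with $\gamma_\theta=1-\av{\ell_\theta}$.

To compute $\gamma_\theta$, let $\Psi(\eta)=\eta+\chi(\eta)$. Since $c$ is even, $\tilde T\Psi=b+\tilde T\chi=0$. Write
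\[
\Delta_z=\Psi(\eta+z)-\Psi(\eta),\qquad\qquad \Phi(y)=e^{iy}-1-iy .
\]
Then
\begin{equation}\label{e:sym1}
e^{-i\theta\chi}\,\tilde T_\theta e^{i\theta\chi}=e^{-i\theta\Psi}\,\tilde Te^{i\theta\Psi}-i\theta\,\tilde T\Psi
=-\theta^2a(\Psi')^2+\lambda\int_\R c(z)\Phi(\theta\Delta_z)\,dz .
\end{equation}
As $\Psi$ is Lipschitz, $|\Phi(\theta\Delta_z)|\le C\theta^2z^2$. Also $\theta^{-2}\Phi(\theta\Delta_z)\to-\Delta_z^2/2$. By dominated convergence, $\theta^{-2}\tilde T_\theta e^{i\theta\chi}$ is bounded and tends a.e.\ to $-q$, with $q$ as in \eqref{e:Q}. Taking $\phi=e^{i\theta\chi}$ in \eqref{e:ell} gives $\theta^{-2}\gamma_\theta\to-\av{mq}=-Q$.
\end{proof}

Fix $R>0$, and let $|\cdot|_R$ be the norm of $L^2(-R,R)$. For small $\e$, define a bounded operator $P=P_\e:L^2(\R)\to L^2(-R,R)$ by
\[
Pw(k)=\av{\ell_{\e k}\,w_k}.
\]
Below, $o(1)$ is a deterministic quantity that tends to $0$ with $\e$. It may depend on $R$ and $h$, but not on $w$.

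\begin{lemma}\label{l:P}
For $w\in H^\alpha$ and $h\in L^\infty(\T)$,
\begin{align}
|Pw-\widehat{m^\e w}|_R&\le o(1)\|w\|_0,\label{e:P1}\\
|P(h^\e w)-\bar h\,\hat w|_R&\le o(1)\|w\|_{\alpha/2},\label{e:P2}\\
|PG^\e w-\mu\,\hat w|_R&\le o(1)\|w\|_{\alpha/2}.\label{e:P3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{e:B2} and \eqref{e:ell}, the three differences at the point $k$ equal, respectively,
\[
\av{(\ell_{\e k}-m)w_k},\qquad
\av{(\ell_{\e k}-m)h\,w_k}+\av{mh\,(w_k-\hat w(k))},\qquad
\big(\e^{-\alpha}\gamma_{\e k}-\mu(k)\big)\hat w(k).
\]
By Lemma~\ref{l:ell}, $\ell_{\e k}\to m$ and $\e^{-\alpha}\gamma_{\e k}\to\mu(k)$ uniformly for $|k|\le R$. The claims follow from \eqref{e:B1}.
\end{proof}

\subsection{Identification of the Limit}\label{ss43}

\begin{proof}[Proof of Theorem~\ref{t1}]
By linearity and \eqref{e:energy}, it suffices to prove \eqref{e:main} for $u_0$ in the dense subspace $H^\alpha$. The solution is then strong, so we may apply $P$ to the equation. The $L^2(-R,R)$-valued process $Y=Pu^\e-\hat u$ satisfies
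\[
dY=\big((\mu+\bar f)Y+r_1\big)\,dt+\big(\bar\sigma Y+r_2\big)\,dW,
\]
where
\[
r_1=P(G^\e+f^\e)u^\e-(\mu+\bar f)Pu^\e,\qquad r_2=P(\sigma^\e u^\e)-\bar\sigma Pu^\e .
\]
The function $\mu$ is bounded on $[-R,R]$. By \eqref{e:P3}, and by \eqref{e:P2} with $h=1,f,\sigma$, we get $|r_1|_R+|r_2|_R\le o(1)\|u^\e\|_{\alpha/2}$ and $|Y(0)|_R\to0$. Doob's inequality, Gronwall's inequality and \eqref{e:energy} give
\begin{equation}\label{e:Y}
\E\sup_{t\le T}|Y|_R^2\le C_R\Big(|Y(0)|_R^2+o(1)\,\E\int_0^T\|u^\e\|_{\alpha/2}^2\,dt\Big)\longrightarrow0 .
\end{equation}
Now split the frequencies at $|k|=R$. By \eqref{e:P1}, and by \eqref{e:P2} with $h=1$,
\begin{align*}
\|m^\e u^\e-u\|_{-s}&\le|Y|_R+\big(o(1)+CR^{-s}\big)\big(\|u^\e\|_0+\|u\|_0\big),\\
\|u^\e-u\|_0&\le|Y|_R+\big(o(1)+R^{-\alpha/2}\big)\big(\|u^\e\|_{\alpha/2}+\|u\|_{\alpha/2}\big).
\end{align*}
By \eqref{e:Y} and \eqref{e:energy}, the upper limit of the left side of \eqref{e:main} is at most $C(R^{-2s}+R^{-\alpha})\|u_0\|_0^2$, with $C$ independent of $R$. Letting $R\to\infty$ proves \eqref{e:main}.

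Multiplication by $e^{-\kappa\vartheta}$ is bounded on $H^0$ and on $H^{-\alpha/2}$. Thus \eqref{e:main} with $s=\alpha/2$ gives $m^\e u^\e\to u$ for $\mathcal T_1$ and $u^\e\to u$ for $\mathcal T_2$, in probability and hence in law.
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s5}

Section~\ref{ss43} uses only the conclusions of Lemmas~\ref{l:wp}, \ref{l:energy} and~\ref{l:P}, for small $\e$. We check the last two for $G^\e=L^\e+g^\e\partial$.

\subsection{Test Functions}

By \eqref{e:B2}, $(G^\e w)_k=\e^{-\alpha}\tilde L_{\e,\e k}w_k$ for $w\in H^\alpha$, where
\[
\tilde L_{\e,\theta}=e^{-i\theta\eta}\big(\tilde L+\e^{\alpha-1}g\,\partial\big)e^{i\theta\eta}
=-c_\alpha\delta^\alpha|D+\theta|^\alpha+i(p+\e^{\alpha-1}g)(D+\theta).
\]
Its transpose is
\[
\ell\longmapsto-c_\alpha|\theta-D|^\alpha(\delta^\alpha\ell)+i(\theta-D)\big((p+\e^{\alpha-1}g)\ell\big).
\]
Since $\alpha>1$, this operator from $H^\alpha(\T)$ to $L^2(\T)$ is norm continuous in $(\e,\theta)$ and equals $\tilde L^*$ at $(0,0)$. As in Lemma~\ref{l:ell}, for small $\e$ and $|\theta|$ we solve $\tilde L_{\e,\theta}^{\,t}\ell_{\e,\theta}+\av{\ell_{\e,\theta}}=1$ and put $\gamma_{\e,\theta}=1-\av{\ell_{\e,\theta}}$. Then
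\begin{equation}\label{e:ell2}
\av{\ell_{\e,\theta}\,\tilde L_{\e,\theta}\phi}=\gamma_{\e,\theta}\av{\phi}\qquad\text{for all }\phi\in H^\alpha(\T),
\end{equation}
and $\ell_{\e,\theta}\to m$ in $H^\alpha(\T)\subset C(\T)$ as $(\e,\theta)\to(0,0)$.

Again $\Psi=\eta+\chi$ satisfies $\tilde L\Psi=0$, because $\Lambda$ annihilates linear functions. The computation \eqref{e:sym1}, followed by the substitution $z=y/\e$, gives
\begin{equation}\label{e:sym2}
\e^{-\alpha}e^{-i\e k\chi}\,\tilde L_{\e,\e k}e^{i\e k\chi}=ikg\Psi'+\delta^\alpha\int_\R\Phi\big(k\,\e\Delta_{y/\e}\big)\frac{dy}{|y|^{1+\alpha}} .
\end{equation}
Here $|\e\Delta_{y/\e}-y|\le C\e$, $|\e\Delta_{y/\e}|\le C|y|$ and $|\Phi(y)|\le\min(y^2,2|y|)$. By dominated convergence, the integral tends to $\int\Phi(ky)|y|^{-1-\alpha}dy=-c_\alpha|k|^\alpha$, uniformly for $\eta\in\T$ and $|k|\le R$. Taking $\phi=e^{i\e k\chi}$ in \eqref{e:ell2}, we find
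\[
\e^{-\alpha}\gamma_{\e,\e k}\longrightarrow ik\av{mg(1+\chi')}-c_\alpha\av{m\delta^\alpha}|k|^\alpha=\mu(k)
\]
uniformly for $|k|\le R$. Hence Lemma~\ref{l:P} holds, with the same proof, for $Pw(k)=\av{\ell_{\e,\e k}w_k}$.

\subsection{Uniform Estimate}

Because of the drift $g$, the right weight is $m_\e:=\ell_{\e,0}$, which equals $m$ when $g=0$. It is real and tends to $m$ uniformly, so $C^{-1}\le m_\e\le C$ for small $\e$. Taking $\phi=1$ in \eqref{e:ell2} shows that $\gamma_{\e,0}=0$; that is, $m_\e$ is invariant for $\tilde L_{\e,0}$. For real $w\in C_c^\infty(\R)$, the function $G^\e(w^2)$ is integrable, and summing over translates as before gives $\int m_\e(x/\e)\,G^\e(w^2)\,dx=0$. Moreover,
\[
G^\e(w^2)-2wG^\e w=(\delta^\alpha)^\e\int_\R\frac{(w(x+z)-w(x))^2}{|z|^{1+\alpha}}\,dz .
\]
Integrating against $m_\e(x/\e)$ and using Plancherel's theorem gives \eqref{e:coer} with $m_\e$ in place of $m$. The rest of the proof of Lemma~\ref{l:energy} applies with this weight. Theorem~\ref{t2} now follows from Section~\ref{ss43}. \qed

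\section{Application to Data Assimilation}\label{s6}

Let the signal have generator $G^\e=T^\e$ or $G^\e=L^\e$ (so $g=0$), and let $\sigma^\e$ be the observation function. For $f\in C^2(\T)$ consider
\begin{equation}\label{e:zakai}
d\rho^\e=\big((G^\e)^*+f^\e\big)\rho^\e\,dt+\sigma^\e\rho^\e\,dW,\qquad\rho^\e(0)=\rho_0\in L^2(\R).
\end{equation}
For $f=0$ this is the Zakai equation under the reference measure, and for $f=\sigma^2$ it is the form studied in \cite[Section 6]{LDY}. Put $G^0=Q\partial^2$ in the first case and $G^0=\overline{\delta^\alpha}\Lambda$ in the second.

\begin{theorem}\label{t3}
Assume \textup{(i)--(v)} if $G^\e=T^\e$, and \textup{(a), (b)} if $G^\e=L^\e$. Let $\rho$ solve $d\rho=(G^0+\bar f)\rho\,dt+\bar\sigma\rho\,dW$ with $\rho(0)=\rho_0$. For every $s>0$,
\[
\E\sup_{t\le T}\|\rho^\e-\rho\|_{-s}^2+\E\int_0^T\|\rho^\e/m^\e-\rho\|_0^2\,dt\longrightarrow0\qquad\text{as }\e\to0 .
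\]
\end{theorem}

\begin{proof}
Since $m,1/m\in H^2(\T)$, multiplication by $m^\e$ is an isomorphism of $H^\alpha$. The process $u^\e=\rho^\e/m^\e$ solves the first equation of \eqref{e:gen} with $G^\e$ replaced by $\check G^\e w=(G^\e)^*(m^\e w)/m^\e$. As $(m^\e w,\check G^\e w)=(m^\e w,G^\e w)$, both \eqref{e:coer} and \eqref{e:energy} hold.

Set $Pw(k)=\av{me^{-i\e k\chi}w_k}$. Estimates \eqref{e:P1} and \eqref{e:P2} hold because $me^{-i\e k\chi}\to m$ uniformly. With $\mathcal L_\theta=e^{-i\theta\eta}\mathcal Le^{i\theta\eta}$, rule \eqref{e:B2} gives $((G^\e)^*w)_k=\e^{-\alpha}\mathcal L_{-\e k}^{\,t}w_k$. Therefore
\[
P\check G^\e w(k)=\av{mr}\,\hat w(k)+\av{mr\,(w_k-\hat w(k))},\qquad r=\e^{-\alpha}\mathcal L_{-\e k}\,e^{-i\e k\chi}.
\]
By \eqref{e:sym1} or \eqref{e:sym2}, $r$ is bounded and $\av{mr}\to\mu(-k)=\mu(k)$, uniformly for $|k|\le R$. With \eqref{e:B1}, this proves \eqref{e:P3} for $\check G^\e$. Finally, $|Pu^\e(0)-\hat\rho_0|_R\to0$ by \eqref{e:P1}. The argument of Section~\ref{ss43} now applies, with $u=\rho$.
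\end{proof}

In particular, the effective diffusion coefficient for \eqref{e:zakai} is $Q$ itself, without the additional integral that appears in \cite[Theorem 3]{LDY}.

\section*{Appendix A: Proof of Lemma \ref{l:cell}}

Write both cell operators as $\mathcal L=a\Lambda+b\,\partial+\lambda J$, where $Jw=c*w-a_1w$. For $\alpha=2$ we read $\Lambda=\partial^2$. For $\alpha<2$ we read $a=\delta^\alpha$ and $b=p$, and omit the terms containing $\lambda$. The operators $\mathcal L,\mathcal L^*:H^\alpha(\T)\to L^2(\T)$ are compact perturbations of the isomorphisms $a(\Lambda-1)$ and $(\Lambda-1)a$. So both are Fredholm of index zero.

\emph{Regularity for $\alpha<2$.} Suppose that $y\in H^\alpha(\T)$ and $\Lambda y=B_1y'+B_0y+F$ with $B_1,B_0,F\in C^1(\T)$. If $y\in H^s(\T)$ with $1\le s\le2$, the equation gives $y\in H^{s+\alpha-1}(\T)$. After finitely many steps, $y\in H^{1+\alpha}(\T)\subset C^{1,\alpha/2}(\T)$. This applies to solutions of $\mathcal Ly=F\in C^1(\T)$, and to $y=am$ when $\mathcal L^*m=0$.

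\emph{Maximum principle.} Let $y\ge0$ belong to $H^2(\T)$ if $\alpha=2$, and to $H^{1+\alpha}(\T)$ if $\alpha<2$. Suppose that $\Lambda y+By'\le Cy$ with $B$ continuous. If $y$ has a zero, then $y\equiv0$.

Indeed, place the zero at $0$, so that also $y'(0)=0$. If $\alpha<2$, then $\Lambda y$ is continuous because $1+\alpha/2>\alpha$, and $\int_\R y(z)|z|^{-1-\alpha}dz=\Lambda y(0)\le0$. If $\alpha=2$, multiply the inequality by $\exp\int_0^\eta B$ and integrate to get $y'(\eta)\le C\int_0^\eta y$ on $[0,1]$. Then $y(\eta)\le C\int_0^\eta y$, and Gronwall's inequality applies.

\emph{Kernel and range.} Let $w$ be real and $\mathcal Lw=F$, with $F\ge0$ smooth. Then $y=\max w-w$ has a zero and satisfies $a\Lambda y+by'\le-\lambda Jy\le a_1\lambda y$. Hence $w$ is constant and $F=0$. In particular, $\ker\mathcal L$ consists of the constants, so the range of $\mathcal L$ has codimension one. The operator $\mathcal L^*$ is not onto, since its values have mean zero. Its kernel is therefore nontrivial, and it annihilates the range of $\mathcal L$. Thus $\ker\mathcal L^*$ is spanned by one real function $m$, and
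\[
\operatorname{Ran}\mathcal L=\{F\in L^2(\T):\av{mF}=0\}.
\]

\emph{Positivity.} By the last paragraph, $\av{mF}\ne0$ for all smooth $F\ge0$ with $F\not\equiv0$. These $F$ form a convex set, so $\av{mF}$ has one sign on it. We may thus normalize $m\ge0$ and $\av{m}=1$. With $y=am$ and $B=b/a$, the equation $\mathcal L^*m=0$ gives
\[
\Lambda y-By'=B'y-J(\lambda m)\le Cy .
\]
By the maximum principle, $m>0$.

\emph{Conclusion.} The centering assumption says that $-b\in\operatorname{Ran}\mathcal L$. This gives $\chi$, uniquely once $\av{m\chi}=0$. If $\mathcal L^*\ell+\av{\ell}=0$, integration gives $\av{\ell}=0$. Then $\ell$ is a multiple of $m$ with mean zero, so $\ell=0$. An injective Fredholm operator of index zero is an isomorphism. \qed

\section*{Appendix B: Proof of Lemma \ref{l:wp}}

We use two standard results.
\begin{enumerate}
\item If $A$ generates an analytic semigroup and $B$ is $A$-bounded with relative bound zero, then $A+B$ generates an analytic semigroup, with the same domain \cite[Theorem III.2.10]{EN}.
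\item Let $A$ generate a $C_0$-semigroup on a separable Hilbert space $H$, and let $B_0,B_1$ be bounded operators on $H$. For $x\in H$, the equation $dX=(A+B_0)X\,dt+B_1X\,dW$, $X(0)=x$, has a unique mild solution. It has continuous paths, satisfies $\E\sup_{t\le T}\|X\|_H^2\le C\|x\|_H^2$, and is also a weak solution \cite[Chapters 6 and 7]{DZ}.
\end{enumerate}
In the notation of Appendix A, the operator $a^\e\Lambda$ with domain $H^\alpha$ is self-adjoint and nonpositive in $L^2(\R,dx/a^\e)$. The operator $w\mapsto\Lambda(a^\e w)$ is similar to it and has the same domain. The operators $G^\e$ and $(G^\e)^*$ differ from these two by operators bounded from $H^1$ to $L^2$, which have relative bound zero because $\alpha>1$. By the first result, $G^\e$ and $(G^\e)^*$ generate $C_0$-semigroups on $L^2(\R)$, and these restrict to $C_0$-semigroups on the domain $H^\alpha$.

Multiplication by $f^\e$ and by $\sigma^\e$ is bounded on both $L^2$ and $H^\alpha$, so the second result applies in both spaces. By uniqueness the two solutions agree for data in $H^\alpha$. A weak solution with continuous paths in the domain of the generator is strong. The effective equations are special cases with constant coefficients. \qed

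\begin{thebibliography}{99}

\bibitem{BLP} A. Bensoussan, J.-L. Lions, G. Papanicolaou, \emph{Asymptotic Analysis for Periodic Structures}, North-Holland, 1978.

\bibitem{CV} C. Conca, M. Vanninathan, Homogenization of periodic structures via Bloch decomposition, SIAM J. Appl. Math. 57 (1997), 1639--1659.

\bibitem{CW} S. Cooper, M. Waurick, Fibre homogenisation, arXiv:1706.00645.

\bibitem{DZ} G. Da Prato, J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.

\bibitem{EN} K.-J. Engel, R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.

\bibitem{HDS} Q. Huang, J. Duan, R. Song, Homogenization of nonlocal partial differential equations related to stochastic differential equations with L\'evy noise, arXiv:1804.06555.

\bibitem{Ich04} N. Ichihara, Homogenization problem for stochastic partial differential equations of Zakai type, Stoch. Stoch. Rep. 76 (2004), 243--266.

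\bibitem{Ich05} N. Ichihara, Homogenization for stochastic partial differential equations derived from nonlinear filterings with feedback, J. Math. Soc. Japan 57 (2005), 593--603.

\bibitem{INPY} P. Imkeller, N. Sri Namachchivaya, N. Perkowski, H. C. Yeong, Dimensional reduction in nonlinear filtering: a homogenization approach, arXiv:1112.2986.

\bibitem{KNW} K. Kim, S. Nowak, M. Weidner, Quantitative nonlocal homogenization without correctors, arXiv:2612.39599.

\bibitem{LDY} L. Lin, J. Duan, M. Yang, Effective reduction for a nonlocal Zakai stochastic partial differential equation in data assimilation, arXiv:1801.06982.

\bibitem{PSSZ} A. Piatnitski, V. Sloushch, T. Suslina, E. Zhizhina, Homogenization of non-symmetric convolution type operators, arXiv:2506.07176.

\bibitem{PZ} A. Piatnitski, E. Zhizhina, Periodic homogenization of nonlocal operators with a convolution-type kernel, SIAM J. Math. Anal. 49 (2017), 64--81.

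\bibitem{GV} S. Sivaji Ganesh, M. Vanninathan, Bloch wave homogenization of scalar elliptic operators, Asymptot. Anal. 39 (2004), 15--44.

\bibitem{SZ} J. Sj\"ostrand, M. Zworski, Elementary linear algebra for advanced spectral problems, Ann. Inst. Fourier 57 (2007), 2095--2141.

\bibitem{ZD} A. Zhang, J. Duan, Effective approximation for a stochastic system with large potential, arXiv:2011.09659.

\end{thebibliography}

\end{document}
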